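\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\LD}{\mathsf{LD}}
\newcommand{\LDc}{\mathsf{LD}^{\wedge}}
\newcommand{\SCI}{\mathsf{SCI}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{Undecidability of Grzegorczyk's non-Fregean logic of descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Grzegorczyk's Logic of Descriptions ($\LD$) is a propositional logic in which classical equivalence is replaced by a connective $\equiv$ expressing sameness of meaning. We prove that its set of theorems is undecidable, and in fact $\Sigma^0_1$-complete. This holds already for formulas built with $\wedge$ and $\equiv$ from a fixed finite set of variables. Hence $\LD$ has no sound, complete and terminating proof procedure, and it lacks the finite model property. The proof also applies to every logic between the $\{\wedge,\equiv\}$-subsystem of $\LD$ and the logic of those $\LD$-models that treat truth classically, and to the extension of Suszko's calculus $\SCI$, with primitive conjunction, by six of Grzegorczyk's axioms.
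\end{abstract}

\section{Introduction}

This paper settles the decision problem for Grzegorczyk's logic of descriptions $\LD$: the logic is undecidable. The proof needs only conjunction and identity, and the result survives the addition of classical reasoning about truth values.

Non-Fregean logics separate what a sentence denotes from its truth value, and use a connective $\equiv$ to say that two sentences denote the same thing. The basic system is Suszko's $\SCI$~\cite{Sus}, which does not even identify $\varphi\wedge\psi$ with $\psi\wedge\varphi$. Grzegorczyk~\cite{Grz} proposed to start instead from a short list of identities that a relation of equal meaning should satisfy. The resulting logic $\LD$ was given a semantics and studied by Goli\'nska-Pilarek and Huuskonen~\cite{GH12,GH17}, and its axiomatics was formalized in~\cite{Huu}.

The known results on decidability in this area are largely positive. Bloom and Suszko~\cite{BS} proved that $\SCI$ is decidable, and Goli\'nska-Pilarek~\cite{Gol} did the same for the minimal Grzegorczyk logic $\mathsf{MGL}$. Goli\'nska-Pilarek, Huuskonen and Zawidzki~\cite{GHZ} gave a complexity-optimal tableau procedure for $\SCI$, which reduces reasoning about $\equiv$ to equalities between finitely many labels. They named Grzegorczyk's logic among the next targets of their method. As far as we know, the decidability of $\LD$ has remained open. Undecidable propositional logics with an independent motivation are known, notably the relevance logics $\mathsf T$, $\mathsf E$, $\mathsf R$~\cite{Urq} and linear logic~\cite{LMSS}. Those proofs exploit a non-idempotent way of combining premises, whereas conjunction in $\LD$ is a semilattice operation.

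We find such a non-idempotent structure inside $\equiv$. In $\LD$ no axiom combines two assumed identities into a third, so an assumed identity behaves like a permission to make \emph{one} replacement. Section~\ref{s:ld} presents the logic, and Section~\ref{s:chains} makes this observation precise. In Section~\ref{s:undec} we encode the halting problem as derivability from hypotheses, and then eliminate the hypotheses. Two ideas are borrowed from unification theory. The comparison of two projections of one object is a form of Plaisted's shifted pairing~\cite{Pla}, devised for simultaneous rigid $E$-unification~\cite{DV}. Forcing an unknown to be an iterate by means of a shift equation goes back at least to Goldfarb~\cite{Gold}. Section~\ref{s:concl} concludes. Proofs of the propositions are given in the appendix.

\section{$\LD$}\label{s:ld}

\paragraph{Syntax} Formulas are built from variables by $\neg,\wedge,\vee,\equiv$. An \emph{identity} is a formula $\varphi\equiv\psi$, with \emph{sides} $\varphi$ and $\psi$. We abbreviate $\varphi\equiv(\varphi\wedge\psi)$ by $\varphi\Rightarrow\psi$.

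\paragraph{Axiomatization} The axiom schemes of $\LD$~\cite{GH12,Huu} are:
\begin{enumerate}
\item $\varphi\equiv(\varphi\wedge\varphi)$, \ $(\varphi\wedge\psi)\equiv(\psi\wedge\varphi)$, \ $(\varphi\wedge(\psi\wedge\chi))\equiv((\varphi\wedge\psi)\wedge\chi)$
\item $(\varphi\equiv\psi)\equiv(\psi\equiv\varphi)$
\item $(\varphi\equiv\psi)\Rightarrow((\varphi\wedge\chi)\equiv(\psi\wedge\chi))$
\item $(\varphi\equiv\psi)\Rightarrow((\varphi\equiv\chi)\equiv(\psi\equiv\chi))$
\item $\varphi\equiv\varphi$
\item the semilattice laws for $\vee$, the distributive laws, the De Morgan laws and the double negation law, all written as identities
\item $(\varphi\equiv\psi)\equiv(\neg\varphi\equiv\neg\psi)$, \ $(\varphi\equiv\psi)\Rightarrow((\varphi\vee\chi)\equiv(\psi\vee\chi))$
\item $\neg(\varphi\wedge\neg\varphi)$.
\end{enumerate}
One may infer $\psi$ from $\varphi$ and $\varphi\equiv\psi$, and one may introduce and eliminate conjunctions. Let $\LDc$ be the subsystem in the language $\{\wedge,\equiv\}$ with axioms 1--5.

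\paragraph{Semantics} By an \emph{$\LD$-model} we mean an algebra for the language with a set $D$ of designated elements, such that the axioms always take values in $D$ and the inferences preserve membership in $D$. The model is \emph{classical} if $\neg,\wedge,\vee$ obey the truth tables with respect to $D$, and $(a\equiv b)\in D$ iff $a=b$.

From now on formulas use only $\wedge$ and $\equiv$, and we write $[x,y]$ for $x\equiv y$. An \emph{algebra} will be a meet-semilattice with a binary operation satisfying
\begin{equation}\label{e:alg}
[x,y]=[y,x],\qquad [x,y]\le[x\wedge z,y\wedge z],\qquad [x,y]\le[[x,z],[y,z]].
\end{equation}
Elements of the form $[x,y]$ are \emph{brackets}. Fix a variable $p_0$ and put $\top=[[p_0,p_0],[p_0,p_0]]$.

\begin{proposition}\label{p:top}
In every algebra $\top$ is the greatest bracket, and $[x,x]=\top$ whenever $x\le\top$.
\end{proposition}

An algebra is \emph{normal} if it has a constant $1$ that is a unit for $\wedge$, and $[x,x]=\top$ for all $x$. We do not require $\top=1$. The \emph{double} $A^+$ of an algebra $A$ is the product semilattice $A\times\{0,1\}$ with
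\[
[(x,i),(y,j)]=([x,y],k),\qquad\text{where $k=1$ iff $(x,i)=(y,j)$.}
\]
It satisfies~\eqref{e:alg}, and it is normal if $A$ is.

\begin{proposition}\label{p:logic}
If $\varphi=\psi$ holds in all algebras, then $\varphi\equiv\psi$ is a theorem of $\LDc$. Otherwise $\varphi\equiv\psi$ fails in a classical $\LD$-model.
\end{proposition}

A set $E$ of equations \emph{entails} an equation if every assignment that satisfies $E$, in any algebra, also satisfies that equation. Thus variables in hypotheses act as constants. An inequality $x\le y$ is the equation $x=x\wedge y$.

\section{Chains of replacements}\label{s:chains}

\subsection{Counting replacements}

A \emph{context} is a composition, possibly empty, of maps $x\mapsto x\wedge u$ and $x\mapsto[x,u]$. It is \emph{flat} if only maps of the first kind occur, and \emph{deep} otherwise. A \emph{rule} is a pair $(x,y)$ of elements, called its sides. Its \emph{instances} are the pairs $(Cx,Cy)$ and $(Cy,Cx)$ for contexts $C$, and an instance is flat or deep according to $C$. By~\eqref{e:alg}, $[x,y]\le[Cx,Cy]$.

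A \emph{chain} is a sequence $x_0,\dots,x_n$, $n\ge0$, in which each step $(x_{k-1},x_k)$ is an instance of a specified rule. For a multiset $\Pi$ of rules, $\Pi\Vdash(x,y)$ means that some chain from $x$ to $y$ uses only members of $\Pi$, each at most once. When an identity is used as a rule, or stands to the right of $\Vdash$, it denotes the pair of its sides.

Connectedness by chains of rules from a set $E$ is a congruence. So if $E$ entails $\varphi=\psi$, then $\Pi\Vdash(\varphi,\psi)$ for some finite multiset $\Pi$ of members of $E$, in the free algebra and hence in every algebra.

\begin{proposition}\label{p:ded}
Let $\gamma,\delta$ be identities, and let some side of $\delta$ lie below $\top$.
\begin{enumerate}
\item[(a)] If $\Pi,\gamma\Vdash\delta$, then $\Pi\Vdash\gamma\Rightarrow\delta$.
\item[(b)] If $\Pi\Vdash\delta$, then $\Pi\Vdash(\top,\delta)$.
\item[(c)] If $\gamma\Vdash\delta$, then $\gamma\le\delta$.
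\end{enumerate}
\end{proposition}

We refer to (a) as \emph{discharging} $\gamma$. It can be iterated, since the sides of $\gamma\Rightarrow\delta$ lie below $\top$. For a list $\Theta=(\pi_1,\dots,\pi_m)$ of identities, $\Theta\Rightarrow x$ stands for $\pi_m\Rightarrow(\dots\Rightarrow(\pi_1\Rightarrow x))$. This is a context in $x$.

\subsection{Presented algebras}

Let $E$ consist of \emph{loops} $z=\chi_z$, for distinct variables $z$ and identities $\chi_z$, and of \emph{bounds} $z\le g$, where $z$ has a loop and the variable $g$ has none. Variables other than these $z$ and $g$ are \emph{ordinary}. Let $A_E$ be the normal algebra generated by the variables subject to the relations $E$. The values of variables and the brackets are the \emph{primes} of $A_E$. Every element is a finite meet of primes.

\begin{proposition}\label{p:str}
The following hold in $A_E$.
\begin{enumerate}
\item[(a)] If a finite meet lies below a prime, then so does one of its members.
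\item[(b)] An ordinary variable is incomparable with all other variables and with all brackets. A variable $g$ from a bound lies below no bracket.
\item[(c)] If $[x,y]\le[x',y']$, then $x'=y'$ or $(x',y')$ is an instance of $(x,y)$.
\end{enumerate}
\end{proposition}

Let $v(x)$ be the set of ordinary variables above $x$. Then $v(x\wedge y)=v(x)\cup v(y)$ and $v([x,y])=\emptyset$. The \emph{guard} of a pair is the symmetric difference $\partial(x,y)=v(x)\sd v(y)$. A flat context can only shrink the guard, and a deep one empties it. So by (c) the guard of a bracket is well defined, and $\alpha\le\beta$ implies $\partial\beta\subseteq\partial\alpha$.

A rule $(x,y)$ is \emph{marked} if $v(x)$ and $v(y)$ are both non-empty. For an ordinary variable $s$, an \emph{$s$-box} with \emph{content} $c$ is a bracket $[c,s]$ such that $s\notin v(c)$.

Consider a chain of marked rules that starts at a bracket $x_0$. By induction $v(x_k)=\emptyset$ for all $k$, and all steps are deep. So we may fix representations
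\begin{equation}\label{e:step}
x_{k-1}=\alpha_k\wedge u_k,\quad x_k=\beta_k\wedge u_k,\quad \alpha_k=[m_k,l_k],\quad \beta_k=[m'_k,l_k],
\end{equation}
where $(m_k,m'_k)$ is an instance of the $k$th rule. We say that the step \emph{rewrites} the side $m_k$. A \emph{lineage} of a prime $\delta$ is a sequence of steps $k_1<\dots<k_h$ with
\[
x_0\le\alpha_{k_1},\quad\beta_{k_1}\le\alpha_{k_2},\quad\dots,\quad\beta_{k_h}\le\delta .
\]
For $h=0$ this means $x_0\le\delta$.

\begin{proposition}\label{p:lin}
The following hold in $A_E$, where $s$ is an ordinary variable.
\begin{enumerate}
\item[(a)] If $[x,y]$ lies below an $s$-box $[c,s]$, then $\{x,y\}=\{c,s\}$.
\item[(b)] If $(s,y)$ is an instance of a marked rule, then one side of the rule is $s$, and $y$ is $x$ or $x\wedge s$, where $x$ is the other side.
\item[(c)] In a chain~\eqref{e:step}, every prime $\delta\ge x_n$ has a lineage. If $\delta$ is a bracket, every member of $\partial\delta$ lies in $\partial x_0$ or in the guard of a rule used in the lineage.
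\item[(d)] If $\gamma,\delta$ are identities, all rules in $\Pi$ are marked, and $\Pi\Vdash\gamma\Rightarrow\delta$, then $\Pi,\gamma\Vdash\delta$.
\end{enumerate}
\end{proposition}

Let $\Omega$ be the semilattice $\{0,1\}^{\mathbb N}$, where $[x,y](n)=1$ iff $x$ and $y$ agree below $n$. This is a normal algebra in which $\top=1$, and $[x,y]=1$ iff $x=y$. A \emph{valuation} is a homomorphism $A_E\to\Omega$. An element is \emph{true} under a valuation if its value is $1$, and \emph{false} otherwise. If the rule of a step is true, then $\alpha_k$ and $\beta_k$ have the same value. Hence truth passes along a lineage through all steps whose rules are true.

The $n$th coordinate of a bracket depends only on earlier coordinates of its sides. So if $E$ has no bounds, every assignment to the ordinary variables extends to a unique valuation.

\begin{proposition}\label{p:rig}
If $[x,y]=[x',y']$ in $A_E$ and this element is false under some valuation, then $\{x,y\}=\{x',y'\}$.
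\end{proposition}

\section{Undecidability}\label{s:undec}

\subsection{Balanced sets of words}

Fix a deterministic one-tape Turing machine $U$ with a $\Sigma^0_1$-complete halting problem. Given letter-to-letter morphisms $f,f':\Sigma^*\to\Gamma^*$, call $S\subseteq\Sigma^*$ \emph{balanced} if it is finite, non-empty, and $f(S)=f'(S)$.

\begin{proposition}\label{p:rows}
There are fixed finite alphabets $\Sigma,\Gamma$ and morphisms $f,f'$ such that from each input $w$ one can compute a non-empty regular language $L\subseteq\#(\Sigma\setminus\{\#\})^*$ that has a balanced subset iff $U$ halts on $w$.
\end{proposition}

Fix such an $L$. Let $\Sigma'$ be a primed copy of $\Sigma$, let $L'$ be the copy of $L$, and put $\Lambda=\Sigma\cup\Sigma'$. We use four sets $Q_i$, each with an initial element $q_\varepsilon$ and with maps $\hat a:Q_i\to Q_i$ for $a\in\Lambda$. The \emph{state} of a word $a_1\dots a_k$ is $\hat a_1(\dots\hat a_k(q_\varepsilon))$. In the first three cases $q_\varepsilon$ is the empty word.
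\begin{itemize}
\item $Q_0=\Lambda^*$, and $\hat a$ prefixes $a$.
\item $Q_2=\Sigma^*$, and the maps for $a$ and $a'$ both prefix $a$.
\item $Q_3=\Gamma^*$, and the maps for $a$ and $a'$ prefix $f(a)$ and $f'(a)$, respectively.
\item In $Q_1$ the state of a word $u$ is the pair $(\{w:wu\in L\},\{w:wu\in L'\})$, and $Q_1$ is the finite set of these pairs.
\end{itemize}
Because of the marker $\#$, the language $L$ is the set of all words with a certain state $q_L\in Q_1$. Likewise $L'$ corresponds to a state $q_{L'}\ne q_L$. For each $q\in Q_1$ choose a word $u_q$ with state $q$, taking the empty word for $q_\varepsilon$.

\subsection{Reasoning from hypotheses}

Treat the letters of $\Lambda$ as variables. Take further variables $n,o,p,p',r,r',s,t,t'$, and $z_i,g_i$ for $i=1,2,3$. Put
\[
\code\varepsilon=[n,o],\qquad\code{aw}=[a\wedge\code w,o],\qquad K(x)=[r\wedge x,r'\wedge x],
\]
\[
h_1=[p\wedge\code{u_{q_L}},\,p'\wedge\code{u_{q_{L'}}}],\qquad h_2=h_3=\top,\qquad\delta_i=[t\wedge K(h_i),s].
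\]
Let $\Theta_1$ list the identities $[\code{au_q},\code{u_{\hat a(q)}}]$ for $a\in\Lambda$ and $q\in Q_1$. For $i=2,3$, let $\Theta_i$ list the identities $[a,b]$ for all letters with $\hat a=\hat b$ on $Q_i$, together with $[r\wedge[p,p'],r\wedge\top]$ and $[r'\wedge[p,p'],r'\wedge\top]$. The hypotheses $E_L$ are the loops and bounds
\[
z_i=\bigl((\Theta_i,[\delta_i,z_i])\Rightarrow z_i\bigr),\qquad z_i\le g_i\qquad(i=1,2,3).
\]
With $\rho=[r,r']$, $\sigma=[t'\wedge\rho,t]$, $\gamma=[t'\wedge\rho,s]$ and $\gamma'=[t\wedge\top,s]$, the goal is
\begin{equation}\label{e:goal}
\sigma\ \le\ \bigl(\rho\Rightarrow[\gamma,\ \gamma'\wedge g_1\wedge g_2\wedge g_3]\bigr).
\end{equation}
Informally, the goal asks for a single box below all three $g_i$, and the $i$th loop supplies arbitrarily many replacements from $\Theta_i$ for testing that box.

\begin{proposition}\label{p:test}
Let $B=[c,s]$ in $A_{E_L}$, where $\emptyset\ne v(c)\subseteq\{t,t'\}$.
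\begin{enumerate}
\item[(a)] If $B\le g_i$ for some $i$, then $t'\notin v(c)$ and $c\ne t\wedge\top$.
\item[(b)] If $B\le g_i$ for all $i$, and $c=t\wedge[m,m']$ for an instance $(m,m')$ of $\rho$, then $L$ has a balanced subset.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{t:hyp}
If $L$ has a balanced subset, then $E_L$ entails~\eqref{e:goal}. Otherwise \eqref{e:goal} fails in the normal algebra $A_{E_L}$.
\end{theorem}

\begin{proof}
Let $S\subseteq L$ be balanced, with primed copy $S'$, and assume $E_L$. Write $\code S$ for the meet of the $\code w$, $w\in S$. Put $h=[p\wedge\code S,p'\wedge\code{S'}]$ and $B=[t\wedge K(h),s]$.

Read as equations, each $\Theta_i$ entails $K(h)=K(h_i)$. For $i=1$, every $\code w$ equals $\code{u_q}$, where $q$ is the state of $w$. For $i=2,3$ we get $\code S=\code{S'}$, so $[p,p']\le h\le\top$. The last two equations of $\Theta_i$ then give $r\wedge h=r\wedge\top$ and $r'\wedge h=r'\wedge\top$.

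Thus $\Pi,B\Vdash\delta_i$ for a finite multiset $\Pi$ of members of $\Theta_i$. Let $\pi$ be the first member of $\Theta_i$. Discharging $\pi$ gives $\Pi,B\Vdash(\pi,\pi\wedge\delta_i)$, and so
\[
\Pi,[\delta_i,z_i],B\Vdash\pi\Rightarrow z_i .
\]
Unfold the loop for $z_i$ sufficiently many times and discharge its antecedents from the inside out. This removes all rules except $B$. Hence $B\le z_i\le g_i$.

Since $\rho\le K(h)$, one $\sigma$-step leads from $\gamma$ to $B=B\wedge g_1\wedge g_2\wedge g_3$. One $\rho$-step turns $K(h)$ into $\top$ and so leads on to $\gamma'\wedge g_1\wedge g_2\wedge g_3$. Proposition~\ref{p:ded} yields~\eqref{e:goal}.

Conversely, let \eqref{e:goal} hold in $A_{E_L}$. By Propositions~\ref{p:str}(c) and~\ref{p:lin}(d), there is a chain~\eqref{e:step} from $\gamma$ to $\gamma'\wedge g_1\wedge g_2\wedge g_3$ that uses each of $\sigma,\rho$ at most once. By Proposition~\ref{p:test}(a), neither $\gamma$ nor $\gamma'$ lies below any $g_i$. Every bracket above the last element lies above $\gamma'$, by Proposition~\ref{p:str}. So a lineage of $g_i$ is non-empty and omits the last step. Hence there are two steps, and $\beta_1\le g_i$ for all $i$. As $\beta_1$ is not above the last element, $\alpha_2\le\beta_1$.

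The box $\gamma$ is not above $\gamma'$, so $\alpha_1\le\gamma$ or $\alpha_2\le\gamma$. In the second case Proposition~\ref{p:lin}(a) would give $\gamma=\alpha_2\le g_i$. Thus $\alpha_1=\gamma$. Neither rule can rewrite $s$, so $\beta_1=[c,s]$ with $\emptyset\neq v(c)\subseteq\{t,t'\}$. By Proposition~\ref{p:test}(a), $v(c)=\{t\}$. So the first rule is $\sigma$ and the second is $\rho$.

By Proposition~\ref{p:lin}(a,b), $\alpha_2=\beta_1$, and $\beta_2$ is an $s$-box above $\gamma'$, hence equal to $\gamma'$. Therefore $t\wedge\top=[m,l]\wedge u$ and $c=[m',l]\wedge u$ for an instance $(m,m')$ of $\rho$. Then $[m,l]=\top$, so $m=l$ and $c=t\wedge[m,m']$. Apply Proposition~\ref{p:test}(b).\qed
\end{proof}

\subsection{Eliminating the hypotheses}\label{s:elim}

Let $E$ be any finite set of equations between formulas, and let $\varphi=\psi$ be an equation in which $\varphi$ is an identity. Take fresh variables $e,z$ and $a_i,b_i,s_i,t_i$ for $i=0,1$. Throughout this subsection $j=1-i$.

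The relativization $\chi^e$ of a formula is given by $p^e=p\wedge e$ for variables, $(\chi\wedge\xi)^e=\chi^e\wedge\xi^e$, and $[\chi,\xi]^e=[\chi^e,\xi^e]\wedge e$. Put
\[
\delta=[\varphi^e,\psi^e],\qquad\zeta_i=[a_i\wedge\delta,\ a_i\wedge\delta\wedge z],\qquad\tau_i=[a_i\wedge\top,b_i].
\]
Let the list $\Delta_i=(\pi^i_1,\dots,\pi^i_m)$ consist of $\tau_j$, $\zeta_i$, and $[\chi^e,\xi^e]$ for each equation $\chi=\xi$ in $E$. Define contexts
\[
P^0_i(x)=[x,b_i],\qquad P^k_i(x)=\bigl(\pi^i_k\Rightarrow P^{k-1}_i(x)\bigr),\qquad P_i=P^m_i,
\]
\[
W(y)=P_0(a_0\wedge P_1(a_1\wedge y)).
\]
Each iteration of $W$ supplies further copies of the hypotheses. The identities $\tau_0,\tau_1$ are alternately consumed and restored, which keeps the iterates from collapsing to $\top$. The following formulas ask for an iterate of $W$:
\[
c_i=a_i\wedge P_j(t_j\wedge\tau_i),\qquad d_i=a_i\wedge P_j(s_j),\qquad\kappa=[z\wedge\top,W(z\wedge\top)],
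\]
\[
\gamma_i=[c_i,s_i],\qquad\lambda_i=[s_i,d_i],\qquad\rho_i=[t_i\wedge\tau_j,a_i].
\]
The new goal, which has no hypotheses, is
\begin{equation}\label{e:final}
\rho_0\ \le\ \bigl((\kappa,\kappa,\lambda_0,\lambda_1,\rho_1)\Rightarrow[\gamma_0,\gamma_1]\bigr).
\end{equation}

Let $A$ be the normal algebra presented by the single loop $z=W(z)$. The loop does not mention $s_0,s_1$, so $A$ has an endomorphism $H$ that sends each $s_i$ to $b_i$ and fixes the other variables. The next three propositions concern $A$, and their conditions are meant for both values of $i$.

\begin{proposition}\label{p:order}
If $\rho_0,\rho_1,\lambda_0,\lambda_1\Vdash(\gamma_0,\gamma_1)$, then there are $x_0,x_1$ such that $v(x_i)=\{a_i\}$, the pair $(x_i,c_i)$ is an instance of $\rho_j$, and $(x_i,d_i)$ is an instance of $(x_j,s_j)$.
\end{proposition}

\begin{proposition}\label{p:exact}
For such $x_0,x_1$, the elements $y_i=Hx_i$ satisfy $y_i=a_i\wedge P_j(y_j)$ and $y_i\ge a_i\wedge t_i\wedge\tau_j$.
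\end{proposition}

\begin{proposition}\label{p:desc}
If $y_0,y_1$ satisfy $y_i=a_i\wedge P_j(y_j)$, then $z$ is one of the elements $P^k_0(y_0)$, $P^k_1(y_1)$, where $0\le k\le m$.
\end{proposition}

\begin{theorem}\label{t:elim}
If $E$ entails $\varphi=\psi$, then \eqref{e:final} holds in all algebras. If some assignment in a normal algebra satisfies $E$ but not $\varphi=\psi$, then \eqref{e:final} fails in $A$.
\end{theorem}

\begin{proof}
Let $E$ entail $\varphi=\psi$. In any algebra, the elements below $e$ form an algebra under $\wedge$ and $[x,y]\wedge e$. So the relativized equations of $E$ entail $\varphi^e=\psi^e$, and hence $\delta=\top$. Together with $\zeta_1$ they entail $a_1\wedge z\wedge\top=a_1\wedge\top$. Thus for $y=z\wedge\top$ there is a finite multiset $\Pi$ of members of $\Delta_1$ other than $\tau_0$ such that
\[
\Pi,\tau_0\Vdash(a_1\wedge y,\ a_1\wedge\top).
\]
Suppose that this holds for some $y\le\top$ and some such $\Pi$. Append a $\tau_1$-step and discharge $\Delta_1$. We obtain $\Pi',\tau_1\Vdash P_1(a_1\wedge y)$, where $\Pi'$ is $\Pi$ with one copy of each of its members removed. Next use Proposition~\ref{p:ded}(b), meet the chain with $a_0$, append a $\tau_0$-step, and discharge $\Delta_0$. This gives $\Pi',\tau_0\Vdash W(y)$, and hence the displayed relation for $\Pi'$ and $W(y)$.

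So for large $N$ the element $y=W^N(z\wedge\top)$ satisfies $\tau_0\le y$ and $\tau_1\le P_1(a_1\wedge y)$. Put
\[
x_1=a_1\wedge y,\qquad x_0=a_0\wedge P_1(x_1),\qquad x'_1=a_1\wedge P_0(x_0),\qquad B_i=[x_i,s_i].
\]
Then $(t_i\wedge\tau_j,x_i)$ is an instance of $\rho_i$. Since $x_1'=a_1\wedge W^N(W(z\wedge\top))$, the pair $(x_1,x'_1)$ is an instance of $\kappa$. Moreover $B_0\le[x'_1,d_1]$ and $B_1\le[x_0,d_0]$. Hence we have the chain
\[
\gamma_0\xrightarrow{\rho_1}B_0\xrightarrow{\lambda_1}B_0\wedge[x'_1,s_1]\xrightarrow{\kappa}B_0\wedge B_1\xrightarrow{\lambda_0}B_1\xrightarrow{\kappa}[x'_1,s_1]\xrightarrow{\rho_0}\gamma_1,
\]
and Proposition~\ref{p:ded} yields~\eqref{e:final}.

Now let an assignment in a normal algebra $M$ satisfy $E$ but not $\varphi=\psi$. Lift it to $M^+$ with second coordinates $0$, except that $e=(1,0)$, $z=(\top,0)$, and all of $a_i,b_i,s_i,t_i$ are $(\top,1)$. Then $\chi^e$ has the value $(\chi,0)$ for every formula $\chi$ in the old variables. So $\delta$ has second coordinate $0$, and $\delta\le z$. Hence all members of $\Delta_0,\Delta_1$ have the value $(\top,1)$, and every $P^k_i$ fixes both $(\top,1)$ and $(\top,0)$. In particular $W(z)=z$, and we obtain a homomorphism $A\to M^+$.

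Suppose that \eqref{e:final} holds in $A$. The sides of $\kappa$ are equal in $A$, so its steps can be omitted. The other four rules are marked. By Propositions~\ref{p:str}(c) and~\ref{p:lin}(d), $\rho_0,\rho_1,\lambda_0,\lambda_1\Vdash(\gamma_0,\gamma_1)$. Take $y_0,y_1$ from Propositions~\ref{p:order} and~\ref{p:exact}. Since $a_i\wedge t_i\wedge\tau_j\le y_i\le a_i$, the homomorphism sends $y_i$, and hence every $P^k_i(y_i)$, to $(\top,1)$. It sends $z$ to $(\top,0)$, contrary to Proposition~\ref{p:desc}.\qed
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Undecidability]\label{t:main}
The set of theorems of $\LD$ is $\Sigma^0_1$-complete. More generally, let $X$ be any set of formulas that contains the theorems of $\LDc$ and whose members are valid in all classical $\LD$-models. Then $X$ is $\Sigma^0_1$-hard, already for $\{\wedge,\equiv\}$-formulas in a fixed finite set of variables.
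\end{theorem}

\begin{proof}
Given $w$, compute $L$ as in Proposition~\ref{p:rows}. Apply the construction of Section~\ref{s:elim} to $E_L$ and~\eqref{e:goal}, whose left side $\sigma$ is an identity. Let $\Phi_w$ be the formula obtained from~\eqref{e:final} by writing $\Rightarrow$ for $\le$. Its variables come from a finite set independent of $w$.

If $U$ halts on $w$, then $\Phi_w$ is a theorem of $\LDc$, by Theorems~\ref{t:hyp} and~\ref{t:elim} and Proposition~\ref{p:logic}. Otherwise the same results show that $\Phi_w$ fails in a classical $\LD$-model. So $\Phi_w\in X$ iff $U$ halts on $w$. The theorems of $\LD$ form such a set $X$, and they are recursively enumerable.\qed
\end{proof}

\begin{corollary}
Some formula that is not a theorem of $\LD$ is valid in all finite $\LD$-models.
\end{corollary}

\begin{proof}
Otherwise a search through the finite models would enumerate the non-theorems, and $\LD$ would be decidable~\cite{Har}.\qed
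\end{proof}

\begin{corollary}
The extension of $\SCI$, with $\wedge$ as a primitive connective, by the six schemes in items 1--4 of Section~\ref{s:ld} is undecidable.
\end{corollary}

\begin{proof}
In this extension provable identity is a congruence whose quotient satisfies the semilattice laws and~\eqref{e:alg}. So $\Phi_w$ is provable if $U$ halts on $w$. If $U$ does not halt, a classical $\LD$-model refuting $\Phi_w$ becomes a model of the extension on putting $x\to y=\neg x\vee y$.\qed
\end{proof}

\section{Conclusions}\label{s:concl}

We have shown that $\LD$ is undecidable and lacks the finite model property. A labelled tableau system for $\LD$ in the style of~\cite{GHZ} can therefore be sound and complete, but no effective blocking condition can make it terminate on all inputs while preserving both properties. Neither negation nor disjunction plays a part in this.

Several questions remain. Our analysis rests on Proposition~\ref{p:str}(a), which fails once the transitivity axiom $((\varphi\equiv\psi)\wedge(\psi\equiv\chi))\Rightarrow(\varphi\equiv\chi)$ is added. It therefore does not settle the decision problem for the variants of $\LD$ in~\cite{GH17} that contain this law. Our countermodels also violate the absorption laws, so the lattice-based extension of $\LD$ is not covered. Finally, we have not tried to minimize the number of variables.

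\begin{thebibliography}{99}
\bibitem{BS} Bloom, S.L., Suszko, R.: Investigations into the sentential calculus with identity. Notre Dame J. Formal Logic 13(3), 289--308 (1972)
\bibitem{DV} Degtyarev, A., Voronkov, A.: The undecidability of simultaneous rigid $E$-unification. Theoret. Comput. Sci. 166, 291--300 (1996)
\bibitem{Gold} Goldfarb, W.D.: The undecidability of the second-order unification problem. Theoret. Comput. Sci. 13, 225--230 (1981)
\bibitem{Gol} Goli\'nska-Pilarek, J.: On the minimal non-Fregean Grzegorczyk logic. Studia Logica 104, 209--234 (2016)
\bibitem{GH12} Goli\'nska-Pilarek, J., Huuskonen, T.: Logic of descriptions. A new approach to the foundations of mathematics and science. Studies in Logic, Grammar and Rhetoric 27(40), 63--94 (2012)
\bibitem{GH17} Goli\'nska-Pilarek, J., Huuskonen, T.: Grzegorczyk's non-Fregean logics and their formal properties. In: Applications of Formal Philosophy. Springer (2017)
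\bibitem{GHZ} Goli\'nska-Pilarek, J., Huuskonen, T., Zawidzki, M.: Tableau-based decision procedure for non-Fregean logic of sentential identity. In: Automated Deduction -- CADE 28. Springer (2021)
\bibitem{Grz} Grzegorczyk, A.: Filozofia logiki i formalna logika niesymplifikacyjna. Zagadnienia Naukoznawstwa 47(4), 445--450 (2011)
\bibitem{Har} Harrop, R.: On the existence of finite models and decision procedures for propositional calculi. Proc. Cambridge Philos. Soc. 54, 1--13 (1958)
\bibitem{Huu} Huuskonen, T.: Grzegorczyk's logics. Part I. Formalized Mathematics 23(3), 177--187 (2015)
\bibitem{LMSS} Lincoln, P., Mitchell, J., Scedrov, A., Shankar, N.: Decision problems for propositional linear logic. Ann. Pure Appl. Logic 56, 239--311 (1992)
\bibitem{Pla} Plaisted, D.A.: Special cases and substitutes for rigid $E$-unification. Technical report, Max-Planck-Institut f\"ur Informatik (1995)
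\bibitem{Sus} Suszko, R.: Abolition of the Fregean axiom. In: Logic Colloquium. Lecture Notes in Mathematics 453, pp. 169--239. Springer (1975)
\bibitem{Urq} Urquhart, A.: The undecidability of entailment and relevant implication. J. Symbolic Logic 49, 1059--1073 (1984)
\end{thebibliography}

\appendix
\section{Omitted proofs}

\subsection{Proof of Proposition~\ref{p:top}}

Let $x\le[g,h]$. Take any $a,b$ and put $w=a\wedge b$. By~\eqref{e:alg}, $[a,b]\le[w,w]$ and $x\le[g\wedge w,h\wedge w]$. So the context $y\mapsto x\wedge[g\wedge y,h\wedge w]$ sends $w$ to $x$, and $[w,w]\le[x,x]$. Thus $[x,x]$ is the greatest bracket whenever $x$ lies below a bracket. This applies in particular to $x=[p_0,p_0]$.\qed

\subsection{Proof of Proposition~\ref{p:logic}}

Write $\varphi\sim\psi$ if $\LDc$ proves $\varphi\equiv\psi$. By axioms 5 and 2, this relation is reflexive and symmetric. By axioms 3 and 4, $\varphi\sim\psi$ implies $\varphi\wedge\chi\sim\psi\wedge\chi$ and $[\varphi,\chi]\sim[\psi,\chi]$. The latter also gives transitivity. By commutativity, $\sim$ is a congruence, and by axioms 1--4 the quotient is an algebra. This proves the first claim.

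If $\varphi=\psi$ fails in an algebra $M$, it fails in $M^+$. Put $\neg(x,i)=(x,1-i)$, $(x,i)\vee(y,j)=(x\wedge y,\max(i,j))$ and $D=M\times\{1\}$. On the first coordinate $\neg$ is the identity map and $\vee$ is $\wedge$. On the second, $\neg,\wedge,\vee$ are Boolean. So axioms 6 and 8 are valid. The axioms in item 7 hold on the first coordinate by~\eqref{e:alg}, and on the second because $\neg$ is injective and $\vee$ is a function. The inferences preserve $D$, so this is a classical $\LD$-model refuting $\varphi\equiv\psi$.\qed

\subsection{Proof of Proposition~\ref{p:ded}}

For (a), take a chain $x_0,\dots,x_n$ between the sides of $\delta$, with $x_0\le\top$. If $\gamma$ is used in step $k$, then $\gamma=\gamma\wedge[x_{k-1},x_k]$. If it is not used, then $\gamma=\gamma\wedge[x_0,x_0]$ by Proposition~\ref{p:top}. In either case, move the right side of this bracket along the chain to $x_n$, and then its left side back to $x_0$. This leads from $\gamma$ to $\gamma\wedge\delta$ and uses each remaining step once. Part (b) is the case $\gamma=\top$. Part (c) follows from~\eqref{e:alg} if the chain has one step, and from Proposition~\ref{p:top} if it has none.\qed

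\subsection{Proof of Proposition~\ref{p:str}}

Let $R$ consist of the variables without loops and the unordered pairs of elements of $A_E$, including those with equal sides. For a loop variable $z$, let $\bar z$ be the pair of values of the sides of $\chi_z$. Preorder $R$ as follows. A pair lies below its instances and below all pairs with equal sides. It lies below $g$ if it lies below $\bar z$ for some bound $z\le g$. A variable lies only below itself. The evaluation map $R\to A_E$, which sends $\{x,y\}$ to $[x,y]$, is monotone.

Let $G$ be the semilattice of finitely generated upsets of $R$, with union as meet and $\emptyset$ as unit. Evaluation extends to a meet homomorphism $\epsilon:G\to A_E$. Define $[X,Y]={\uparrow}\{\epsilon X,\epsilon Y\}$. Then $\epsilon$ preserves brackets, and so $G$ is a normal algebra by the definition of the preorder.

Assign ${\uparrow}\bar z$ to each loop variable $z$, and ${\uparrow}p$ to every other variable $p$. Then $\epsilon$ sends the value of each formula in $G$ to its value in $A_E$. Hence $\chi_z$ has the value ${\uparrow}\bar z$, and $E$ is satisfied. We obtain a homomorphism $\eta:A_E\to G$ such that $\epsilon\eta$ is the identity map. So $\eta$ is an embedding, and $\eta[x,y]={\uparrow}\{x,y\}$. It sends primes to principal upsets, and all three claims follow.\qed

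\subsection{Proof of Proposition~\ref{p:lin}}

By Proposition~\ref{p:str}(b), the only elements above $s$ are $s$ and $1$, and neither is a bracket. So an instance with a side $s$ is flat, with context $x\mapsto x\wedge u$ for some $u\in\{1,s\}$. This gives (b). Together with Proposition~\ref{p:str}(c) it gives (a), since $s\notin v(c)$ excludes $u=s$.

For (c), use induction on $n$. If $\beta_n\wedge u_n\le\delta$, then either $x_{n-1}\le u_n\le\delta$, or $\beta_n\le\delta$. In the second case, extend a lineage of $\alpha_n\ge x_{n-1}$. The claim on guards holds because $\partial\alpha_k\sd\partial\beta_k=\partial(m_k,m'_k)$ is contained in the guard of the $k$th rule.

For (d), take a lineage of $\delta$ in a chain from $\gamma$ to $\gamma\wedge\delta$. The sides of $\gamma$ are joined by one $\gamma$-step. We carry a chain between the sides along the lineage. On passing to a larger bracket, Proposition~\ref{p:str}(c) lets us apply a context to the chain, or take the empty chain. On passing from $\alpha_k$ to $\beta_k$, we add the step $(m'_k,m_k)$. At the end we have $\Pi,\gamma\Vdash\delta$.\qed

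\subsection{Proof of Proposition~\ref{p:rig}}

The valuation separates $x$ from $y$, and $x'$ from $y'$. So by Proposition~\ref{p:str}(c) each pair is an instance of the other. Consider the least coordinate at which the values of the two sides differ. A flat context cannot decrease it, and a deep context increases it or makes the values equal. So both contexts are flat, say $\{x',y'\}=\{x\wedge u,y\wedge u\}$ and $\{x,y\}=\{x'\wedge u',y'\wedge u'\}$. Then $x,y\le u$, and the claim follows.\qed

\subsection{Proof of Proposition~\ref{p:rows}}

Assume that the tape of $U$ is infinite to the right only. Write configurations as words padded with blanks, with one cell carrying an additional clock mark. A \emph{row} is $\#$ followed by two configurations of equal width, written one above the other. The maps $f,f'$ keep $\#$ and project onto the upper and lower tracks. Let $L$ consist of rows of two kinds. In a \emph{move}, the lower configuration is the successor of the upper one, with the clock one cell further right. In a \emph{restart}, the upper configuration is halting and the lower one is initial for $w$, with the clock on the first cell. This language is regular, non-empty, and computable from $w$.

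If $U$ halts on $w$, the moves of its run in a sufficiently large width, together with one restart, form a balanced set. Conversely, a balanced set yields an infinite sequence of rows of one width, in which each lower configuration is the next upper one. The clock cannot advance forever, so there are infinitely many restarts. The moves between two consecutive restarts form a halting run on $w$.\qed

\subsection{Proof of Proposition~\ref{p:test}}

\paragraph{The algebras $M_i$} Let $i\in\{0,1,2,3\}$. The \emph{tags} are $*,n,o,p,p',r,r',t,t'$ and the maps $\hat a$ on $Q_i$. An element of $M_i$ is a quadruple $x=(V_x,T_x,Y_x,Z_x)$ where:
\begin{itemize}
\item $V_x$ is a set of tags, and $T_x\subseteq Q_i$;
\item $Y_x$ is a set of unordered pairs of subsets of $Q_i$;
\item $Z_x$ is a family of sets of such pairs.
\end{itemize}
We require $V_x\ne\emptyset$, except for the unit, all of whose components are empty. Meet is componentwise union. Put $[x,y]=(\{*\},T,Y,Z)$. Here $T,Y,Z$ are empty if $t\in V_x\cup V_y$. Otherwise they are empty except in the following cases.
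\begin{itemize}
\item If $V_y=\{o\}$ and $o\notin V_x$, then $T$ consists of all $\hat a(q)$ with $\hat a\in V_x$ and $q\in T_x$, together with $q_\varepsilon$ if $n\in V_x$. The same applies with $x,y$ exchanged.
\item If $p\in V_x\sd V_y$, then $Y$ consists of the pairs $\{T_x\cup J,T_y\cup J\}$, for $J\subseteq Q_i$, whose two members differ.
\item If $r\in V_x\sd V_y$, then $Z$ consists of all supersets of $Y_x\cup Y_y$.
\end{itemize}
If $V_x=V_y$, then $[x,y]=(\{*\},\emptyset,\emptyset,\emptyset)$. This gives $[x,x]=\top$ and the third law of~\eqref{e:alg}. Passing from $(x,y)$ to $(x\wedge u,y\wedge u)$ can only shrink $Y$ and $Z$, and it empties $T$ unless $u=1$. So $M_i$ is a normal algebra.

Interpret $n,o,p,p',r,r',t$ and the letters by the elements whose $V$ is the singleton of the corresponding tag. Interpret $t'$ with $V=\{t,t'\}$. All other components of these elements are empty. Let all $z_k,g_k$ be $\top$, so that $E_L$ holds.

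As long as $t\in V_s$, the value of an identity does not depend on the value of $s$. Indeed, an identity with a side that has $s$ as a conjunct has the value $\top$, and induction does the rest. Since $s\notin v(c)$, the value of $c$ is independent of $s$ in the same sense, and it has the tag $t$. We can therefore interpret $s$ so that $s=c$ in $M_i$.

\paragraph{Claim} If $i\ge1$ and $B\le g_i$, then $c=t\wedge K(h_i)$ in $M_i$.

Suppose not. Pass to $M_i^+$, giving all ordinary variables the second coordinate $0$. Let $z_i=g_i=(\top,0)$, and let $z_k=g_k=(\top,1)$ for $k\ne i$.

In $M_i$ the code $\code w$ has the value $(\{*\},\{q\},\emptyset,\emptyset)$, where $q$ is the state of $w$, and $[p,p']=\top$. So the sides of each member of $\Theta_i$ agree in $M_i$. They also both have second coordinate $0$. Thus each member of $\Theta_i$ has the value $(\top,1)$. The sides of $\delta_i$ differ and have the tag $t$, so $\delta_i=(\top,0)=z_i$. Hence all antecedents in the $i$th loop have the value $(\top,1)$, and that loop holds. The other loops hold because $(\pi\Rightarrow\top)=\top$ for every bracket $\pi$, and the bounds hold too. But the sides of $B$ are equal, so $B=(\top,1)\not\le g_i$. This contradiction proves the claim.

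Part (a) follows, since $t\wedge K(h_i)$ lacks the tag $t'$ and has a non-empty $Z$-component.

\paragraph{Part (b)} By the claim, for $i=1,2,3$ the $Z$-component of $[m,m']$ consists of all supersets of $Y_{h_i}$. A deep instance of $\rho$ would give an empty $Z$-component. So $[m,m']=K(h)$ for some term $h$, and in all three algebras $t\notin V_h$ and $Y_h=Y_{h_i}$.

In $M_1$ the set $Y_{h_1}$ contains $\{\{q_L\},\{q_{L'}\}\}$. The variable $s$ is not a conjunct of $h$, so this pair comes from a conjunct $[\chi,\xi]$ of $h$. Then $t\notin V_\chi\cup V_\xi$ and $p\in V_\chi\sd V_\xi$. Since $q_L\ne q_{L'}$, the set $J$ is empty, and we may assume $T_\chi=\{q_L\}$ and $T_\xi=\{q_{L'}\}$.

Consider terms in which none of $s,t,t'$ is a conjunct. By induction, their $V$- and $T$-components in $M_0$ are finite, and those in $M_i$ are obtained by replacing each $\hat a$ with the corresponding map on $Q_i$ and each word with its state. Let $S$ and $S^\circ$ be the $T$-components of $\chi$ and $\xi$ in $M_0$. They are finite and non-empty, with $S\subseteq L$ and $S^\circ\subseteq L'$.

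In $M_2$ and $M_3$ we have $Y_h=\emptyset$, while the two conditions on $V_\chi,V_\xi$ still hold. So $T_\chi=T_\xi$ there. In $M_2$ this says that $S^\circ$ is the primed copy of $S$. In $M_3$ it then says that $f(S)=f'(S)$.\qed

\subsection{Proof of Proposition~\ref{p:order}}

In this proof and the next two, every valuation has $e=0$, and the ordinary variables not mentioned are $1$. Suppose that $a_j=b_j$ and $a_i=0$, or that $a_0=a_1=b_0=b_1=1$. In the second case the loop gives $z=1$. In both cases all members of $\Delta_i$ are true, and so
\begin{equation}\label{e:tr}
P^k_i(x)\text{ is true}\quad\text{iff}\quad x\text{ and }b_i\text{ have the same value.}
\end{equation}
We use three valuations, whose listed properties follow from~\eqref{e:tr}.
\begin{center}
\begin{tabular}{c|l|l|l}
 & \ assignment & \ true & \ false\\\hline
$\nu_1$\ & \ $a_1=b_1=t_1=0$\ & \ $\rho_0,\rho_1,c_0$ & \ $d_0$\\
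$\nu_2$\ & \ $a_0=b_0=s_0=0$\ & \ $\gamma_0,\rho_1,d_1$ & \ $c_1$\\
$\nu_3$\ & \ $t_0=0,\ s_1=P_0(0)$\ & \ $\gamma_0,\gamma_1,\rho_1,c_0,d_1$\ & \ $d_0,c_1$
\end{tabular}
\end{center}
Fix a chain from $\gamma_0$ to $\gamma_1$ and name its steps by their rules. Write $\pi^0,\pi^1$ for the brackets $\alpha_k,\beta_k$ of the step $\pi$. \emph{Forward} lineages start at $\gamma_0$. \emph{Backward} lineages are those of the reversed chain: they start at $\gamma_1$ and pass from $\pi^1$ to $\pi^0$. Every argument has a mirror image, obtained by reversing the chain and exchanging the indices.

\paragraph{Step 1: following the boxes} Say that a bracket has \emph{type $i$} if it is $[c,s_i]$ with $\emptyset\ne v(c)\subseteq\{a_i,t_i\}$. By Proposition~\ref{p:lin}(a), no bracket has both types, and no bracket of type $0$ lies above $\gamma_1$.

We follow a bracket of type $0$ lying above the current element of the chain, starting with $\gamma_0$. If it lies above the element $u_k$ of the next step, we keep it. Otherwise it equals $\alpha_k$, by Proposition~\ref{p:lin}(a), and we pass to $\beta_k$. The rules $\rho_0,\rho_1,\lambda_1$ cannot rewrite $s_0$. On the content, $\rho_1$ and $\lambda_1$ can act only by deep instances, which preserve $v(c)$, and $\rho_0$ preserves the type. The type must be lost eventually, so it is lost at the step $\lambda_0$.

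Thus $\lambda_0^0=[x_0,s_0]$ has type $0$, and $x_0$ arises from $c_0$ by the rules of the earlier steps at which we passed from $\alpha_k$ to $\beta_k$. Let $\Sigma_0$ be the set of those steps. Symmetrically, $\lambda_1^1=[x_1,s_1]$ has type $1$, and $x_1$ arises from $c_1$ by a set $\Sigma_1$ of steps that come after $\lambda_1$. Both brackets of a step in $\Sigma_i$ have type $i$. So $\Sigma_0$ and $\Sigma_1$ are disjoint subsets of $\{\rho_0,\rho_1\}$.

\paragraph{Step 2: the $\lambda$-steps} Under $\nu_1$ the element $x_0$ is true and $d_0$ is false, so $x_0\not\le d_0$. Also $x_0\not\le s_0$. So $\lambda_0$ could rewrite $x_0$ only by a deep instance, which would preserve the type. Hence it rewrites $s_0$, to $d_0$ or to $d_0\wedge s_0$. The bracket $\lambda_0^1$ has a backward lineage consisting of later steps, so $s_0\notin\partial\lambda_0^1$ by Proposition~\ref{p:lin}(c). With $F_i=[x_i,d_i]$, we conclude that $\lambda_0^1=F_0$ and, symmetrically, $\lambda_1^0=F_1$.

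Fix a backward lineage of $F_0$ consisting of steps after $\lambda_0$, and a forward lineage of $F_1$ consisting of steps before $\lambda_1$. Under $\nu_1$ the bracket $F_0$ is false and both $\rho_0,\rho_1$ are true. The bracket $F_1=\lambda_1^0$ is true as well, since its sides are $0$. So the lineage of $F_0$ does not contain $\lambda_1$. Symmetrically, the lineage of $F_1$ does not contain $\lambda_0$.

\paragraph{Step 3: $\rho_0\notin\Sigma_0$} Suppose otherwise. Then $\rho_0$ precedes $\lambda_0$, so the lineage of $F_0$ contains at most $\rho_1$. Hence $t_0\notin\partial F_0$, that is, $t_0\notin v(x_0)$. Since $\rho_1$ preserves $v(c)$, the content $c$ of the box $\rho_0^1$ has $v(c)=\{a_0\}$. So $\rho_0^1$ is true under $\nu_2$. As $\gamma_0$ and $\rho_1$ are also true, the lineage of $F_1$ shows that $F_1$ is true. But $\Sigma_1\subseteq\{\rho_1\}$, so $x_1$ has the value of $c_1$, and $F_1$ is false. Thus $\Sigma_0\subseteq\{\rho_1\}$ and, symmetrically, $\Sigma_1\subseteq\{\rho_0\}$.

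\paragraph{Step 4: $\rho_0\in\Sigma_1$} Under $\nu_3$ the element $x_0$ is true, so $F_0$ is false, while $\gamma_1$ and $\rho_1$ are true. So the lineage of $F_0$ contains $\rho_0$, and it shows that $\rho_0^1$ is true. Now the lineage of $F_1$ shows that $F_1$ is true. Since $[c_1,d_1]$ is false, $x_1\ne c_1$. Hence $\Sigma_1=\{\rho_0\}$ and, symmetrically, $\Sigma_0=\{\rho_1\}$.

Consequently $(x_i,c_i)$ is a deep instance of $\rho_j$, and $v(x_i)=\{a_i\}$. The step $\rho_1$ precedes $\lambda_0$, so the lineage of $F_0$ consists of $\rho_0$ alone. Thus $[x_1,s_1]=\rho_0^0\le F_0$. The sides of $F_0$ differ, so by Proposition~\ref{p:str}(c) the pair $(x_0,d_0)$ is an instance of $(x_1,s_1)$. The mirror image completes the proof.\qed

\subsection{Proof of Proposition~\ref{p:exact}}

Put $B=[x_1,s_1]$, $O_k=P^k_1(s_1)$ and $O'_k=P^k_1(t_1\wedge\tau_0)$. Let $w_k=\pi^1_{k+1}$ for $k<m$, and $w_m=a_0$. We prove by induction on $k$:
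\begin{quote}
If $(w_k\wedge O_k,X)$ is an instance of $B$, and $(w_k\wedge O'_k,X)$ is an instance of $\rho_1$, then $HX=w_k\wedge P^k_1(Hx_1)$ and $x_1\ge a_1\wedge t_1\wedge\tau_0$.
\end{quote}
The case $k=m$, $X=x_0$, together with its mirror image, gives the proposition.

We use valuations with $a_1=0$ and $a_0=b_0=1$, named by the values of $(s_1,t_1,b_1)$. All $w_k$ are true under them. By~\eqref{e:tr}, for all $k$:
\begin{center}
\begin{tabular}{l|c|c|c|c}
 & \ $(1,0,0)$\ & \ $(0,1,0)$\ & \ $(0,1,1)$\ & \ $(1,0,1)$\ \\\hline
true\ & $\rho_1,O'_k$ & $B,O_k$ & $B,O'_k$ & $\rho_1,O_k$\\
false\ & $O_k$ & $O'_k$ & $O_k$ & $O'_k$
\end{tabular}
\end{center}
None of $a_1,s_1,t_1$ lies above $w_k\wedge O_k$ or $w_k\wedge O'_k$, so both instances are deep. As in~\eqref{e:step}, write
\[
w_k\wedge O_k=\alpha\wedge u,\qquad w_k\wedge O'_k=\alpha'\wedge u',\qquad X=\beta\wedge u=\beta'\wedge u'.
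\]
Under $(1,0,0)$ the element $X$ is true, and hence so is $u$. Thus $u\not\le O_k$, and so $\alpha\le O_k$. Also $w_k\not\le\alpha$, so $O_k\le\alpha$. Hence $\alpha=O_k$. Likewise $(0,1,0)$ gives $\alpha'=O'_k$.

Under $(0,1,1)$ the bracket $\beta$ is false and $u'$ is true. So $\beta'\wedge u'\le\beta$ implies $\beta'\le\beta$. Likewise $(1,0,1)$ gives $\beta\le\beta'$. By Proposition~\ref{p:rig}, the sides of $\alpha$ and $\alpha'$ are those of the formulas $O_k$ and $O'_k$, and $\beta,\beta'$ have the same pair of sides.

Let $k=0$. Neither rule can rewrite $b_1$. So $\beta=[X',b_1]$, where $(s_1,X')$ is an instance of $B$ and $(t_1\wedge\tau_0,X')$ is an instance of $\rho_1$. The second fact gives $s_1\notin v(X')$. The first then gives $X'=x_1$, by Proposition~\ref{p:lin}(b). Since $v(x_1)=\{a_1\}$, the instance of $\rho_1$ is flat, and so $x_1\ge a_1\wedge t_1\wedge\tau_0$. Also $H\beta=P_1^0(Hx_1)$.

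Let $k>0$ and $\pi=w_{k-1}$. Under $(1,0,0)$ both sides of $\beta'$ are true, so $\pi\wedge O_{k-1}$ is not a side of $\beta$. Thus the $B$-step rewrites $\pi\wedge O_{k-1}$ and keeps the side $\pi$. By $(0,1,0)$, the $\rho_1$-step rewrites $\pi\wedge O'_{k-1}$ and keeps $\pi$. So $\beta=[\pi,X']$ for an element $X'$ to which the induction hypothesis applies. It gives the bound on $x_1$, and $H\beta=P^k_1(Hx_1)$.

In both cases $HO_k=\top$ and $Hw_k=w_k$, so $\top\wedge Hu=w_k\wedge\top$. As $H\beta\le\top$, we obtain $HX=H\beta\wedge Hu=w_k\wedge P^k_1(Hx_1)$.\qed

\subsection{Proof of Proposition~\ref{p:desc}}

Let $\mathcal P$ be the set of the elements $P^k_i(y_i)$. Under the valuation with $a_i=0$ and $b_i=a_j=b_j=1$, all $P^k_i(y_i)$ are false by~\eqref{e:tr}, and all $\pi^i_k$ are true. So by Proposition~\ref{p:rig} each member of $\mathcal P$ has a unique pair of sides. One of these sides has the form $c\wedge\omega$, where $\omega\in\mathcal P$ and $c\not\le\omega$. It is $\pi^i_k\wedge P^{k-1}_i(y_i)$ if $k>0$, and $a_i\wedge P_j(y_j)$ if $k=0$.

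Take a shortest term whose value lies in $\mathcal P$. By Proposition~\ref{p:str}(a,b), it is not a conjunction, the constant $1$, or an ordinary variable. Suppose that it is an identity. Then one of its sides has a value $c\wedge\omega$ as above. That side has a conjunct $\chi\le\omega$ which is a variable or an identity. Since $\chi$ is prime and $c\wedge\omega\le\chi$, we have $c\le\chi$ or $\omega\le\chi$. The first is impossible, so $\chi$ has the value $\omega$. This contradicts minimality. Hence the term is $z$.\qed

\end{document}
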